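\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{How Many Measurements per Unit?\\
Minimax Data Collection in Waves for Cutoff Policies\\
with Monotone Latent Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policymaker wants to treat the people whose latent trait exceeds a
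covariate-dependent cutoff, and must learn the cutoff from an experiment in
which each noisy measurement of the trait is costly. I study plans with $n$
units, an average of $t$ measurements per unit, and $r$ waves. Suppose that
treatment effects are nondecreasing in the trait, whose conditional density
is bounded and has no holes. For rules evaluated at the true trait, and in
the worst case over classes of VC dimension $v$, minimax regret is
\[
\sqrt{\frac vn}+\Big(\frac v{nt}\Big)^{(1-3^{-r})/2}
+\Big(\frac{\Delta v}{nt}\Big)^{1/3}
\]
up to logarithmic factors, where $\Delta$ bounds the distance of the class
from first-best welfare. If $\Delta=0$, matching the error-free rate
$\sqrt{v/n}$ takes about $n/v$ measurements per unit when everyone is
measured equally. It takes about $(n/v)^{1/8}$ with a pilot and a main wave,
and a power of $\log n$ with $\log\log n$ waves. The plan need not know
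$\Delta$ or the error distribution, only a bound on the error variance.
Neither monotonicity nor the absence of holes can be dropped.
\end{abstract}

\section{Introduction}

Many programs work better for people with more of some trait that cannot be
read off a form. Returns to a business grant, for example, vary with an
entrepreneur's promise as judged by peers (Hussam, Rigol and Roth, 2022). A
study meant to decide who should be eligible has to buy two things:
experimental units, and measurements of each unit's trait.

Opocher (2026) formalizes this choice. If each of $n$ units is measured $t$
times, regret relative to an oracle who sees the trait is of order
$\sqrt{v/n}+1/\sqrt t$, where $v$ is the VC dimension of the policy class.
Regret $\varepsilon$ then costs $v/\varepsilon^4$ measurements, although
$v/\varepsilon^2$ observations would be enough without measurement error.
That paper compares pairs $(n,t)$ and gives a sufficient condition for one of
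them to be the best. Two questions remain.

First, is the conflict between precision and sample size a feature of the
problem, or of measuring everyone equally? I show that, for cutoff rules,
almost all of it can be designed away under three conditions: treatment
effects are nondecreasing in the trait, the trait has a bounded density
without holes, and the class contains the first-best rule. The error-free
rate $\sqrt{v/n}$ is then attained with an average of $\log^5(en/v)$
measurements per unit. This holds for every VC class of cutoffs and every
error distribution with mean zero and bounded variance. Treatment effects
may jump in the trait and vary arbitrarily with covariates. The result
concerns learning the rule. Noise in the proxy used at rollout adds a
separate loss.

Second, what is the best plan when the policymaker may measure anyone any
number of times, but can wait for outcomes only $r$ times? I determine the
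minimax regret over all such plans up to logarithmic factors, for every $r$
and every level of misspecification. With a correctly specified class, the
optimal number of measurements per unit is about $(n/v)^{1/(3^r-1)}$. The
exponent is $1/2$ with one wave, $1/8$ with two and $1/26$ with three,
against $1$ under equal measurement.

The plan keeps an incumbent cutoff. A unit at distance $z$ from it is
measured to precision $h$ with probability about $th^2/z$. These data
evaluate \emph{every} rule in the class with error about
$\sqrt{v/(nt\eta)}$, provided its cutoff is first blurred over a fraction
$\eta$ of the way toward the incumbent. With monotone effects, the blur costs
at most a multiple of $\eta$ times the incumbent's own welfare shortfall. A
better incumbent therefore makes coarse measurement less harmful. Balancing
the two errors, one wave turns a shortfall $e$ into about
$\sqrt{v/n}+(ev/(nt))^{1/3}$. The lower bound shows that no plan improves on
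the rates obtained by iterating this map.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:setting}
sets up the model. Section \ref{sec:bounds} states the regret bounds, Section
\ref{sec:design} derives the optimal budget, and Section \ref{sec:concl}
concludes. The appendices contain the proofs.

\subsection{Contribution to the Literature}\label{sec:lit}

The paper builds on the theory of treatment choice (Manski, 2004; Kitagawa
and Tetenov, 2018; Athey and Wager, 2021). The latent oracle, the
repeated-measurement model and the budget problem come from Opocher (2026). I
restrict his policy classes to cutoffs, add shape conditions, and optimize
over all adaptive measurement plans. Liu and Ghassami (2026) study treatment
rules under a given measurement error. Work on multi-wave experiments mainly
adapts the assignment of treatment (Hahn, Hirano and Karlan, 2011; Kasy and
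Sautmann, 2021; Higbee, 2026). Here assignment probabilities stay fixed and
measurement adapts.

In learning theory, the closest result I know is due to Cesa-Bianchi,
Shalev-Shwartz and Shamir (2010). They show that a bounded expected number of
noisy copies of each covariate suffices for analytic convex losses. Their
unbiased estimators do not extend to discontinuous criteria such as the
welfare of a cutoff. Loustau and Marteau (2015) and Ramdas, P\'oczos, Singh
and Wasserman (2014) study classification with covariate noise of known law
and uncontrolled size. In Merlis, Jang and Cesa-Bianchi (2025) and Kim, Jang
and Yun (2026), a learner pays for feature quality in linear and logistic
prediction. Lin et al.\ (2026) ask how often to retest a task, with an oracle
who sees a finite record of trials.

The estimation tools are borrowed from simulation. Unequal precision with
telescoping corrections is multilevel Monte Carlo (Giles, 2008), used here in
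the randomized form of Rhee and Glynn (2015). Giles, Nagapetyan and Ritter
(2015) smooth indicators in this context. The one-wave exponent $1/3$ is the
one familiar from multilevel estimation of a distribution of latent means
(see \emph{Replication Counts}, 2026). Broadie, Du and Moallemi (2011) and
Giles and Haji-Ali (2019) concentrate effort near a threshold, and the latter
nearly remove the cost of noise for one \emph{given} threshold. Policy
learning must compare a whole class of thresholds, and Theorem
\ref{thm:lower} shows that this is polynomially harder without feedback from
outcomes.

Other ingredients have relatives too. Sampling near the current boundary is
standard in active learning (Balcan, Broder and Zhang, 2007), and mixing with
an incumbent recalls Kakade and Langford (2002). The amount of blur is chosen
by penalized welfare maximization (Mbakop and Tabord-Meehan, 2021). A doubly
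logarithmic number of rounds also appears in batched bandits (Perchet,
Rigollet, Chassang and Snowberg, 2016). To my knowledge, the new results are
the error-free rate for general cutoff classes at polylogarithmic measurement
cost, and the matching bounds in the number of waves and the approximation
error.

\section{Formal Setting, Plans, and Main Assumptions}\label{sec:setting}

\paragraph{Data Generating Process.}
Units are i.i.d.\ draws from $P$. Unit $i$ has covariates
$X_i\in\mathcal X$, a latent trait $A_i\in\mathbb R$, potential outcomes
$Y_i(0),Y_i(1)$, and potential measurements $M_{ij}=A_i+U_{ij}$, $j\ge1$. It
receives treatment $D_i\in\{0,1\}$ and reveals $Y_i=Y_i(D_i)$. Let
$\tau(x,a)=\E[Y_i(1)-Y_i(0)\mid X_i=x,A_i=a]$.

\paragraph{Policy Rules.}
A rule is a map $G:\mathcal X\times\mathbb R\to[0,1]$. A \emph{cutoff} is a
function $g:\mathcal X\to[0,1]$, identified with the rule
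$\one\{a\ge g(x)\}$. The policy class $\G$ is a set of cutoffs whose rules
have VC dimension at most $v\ge1$. The usual measurability conditions are in
force. Upper bounds hold for every such class. Lower bounds use the class
$\G_v$, in which $\mathcal X=[0,1)$ is split into $v$ equal \emph{cells} and
each cell has its own constant cutoff. Its VC dimension is $v$.

\paragraph{Welfare.}
Welfare, net of treating nobody, is $W(G)=\E[\tau(X,A)G(X,A)]$. The
\emph{shortfall} of a cutoff is $\Delta(g)=W(\one\{\tau\ge0\})-W(g)$. Let
$g^*$ maximize $W$ over $\G$ (if there is no maximizer, use a maximizing
sequence). The approximation error is $\Delta_P=\Delta(g^*)$, and the regret
of a learned rule is
\[
R(\hat G)=\E[W(g^*)-W(\hat G)].
\]

\begin{definition}[Plans]\label{def:plan}
An $(n,t,r)$-plan enrolls at most $n$ units in at most $r$ waves. During a
wave it enrolls new units, sees their covariates, and measures them. Each
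decision may depend on everything observed so far and on independent
randomization. At the end of the wave, treatment is assigned and outcomes are
observed. These units are not measured again. The expected total number of
measurements is at most $nt$ under every $P$ considered. The plan returns a
rule $\hat G$. It is \emph{capped} if no unit is measured more than $t$ times.
\end{definition}

\begin{remark}\label{rem:rollout}
As in Opocher (2026), the budget pays only for the study. That paper uses the
same proxy in the study and at rollout, and I separate the two. Regret $R$ is
the whole loss if rollout is exact, as when people who know their own
valuation $A$ respond to a posted price $g(X)$. Corollary \ref{cor:free}
adds the loss from a noisy rollout.
\end{remark}

\subsection{Main Assumptions}

\begin{assumption}[Experiment]\label{ass:exp}
Potential outcomes lie in $[-1/2,1/2]$. Given $X_i$, treatment is drawn
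independently of everything else, with known probability
$e(X_i)\in[k,1-k]$, where $k>0$.
\end{assumption}

The score $\Gamma_i=Y_iD_i/e(X_i)-Y_i(1-D_i)/(1-e(X_i))$ is then bounded by
$1/(2k)$, and $\E[\Gamma_i\mid X_i,A_i]=\tau(X_i,A_i)$.

\begin{assumption}[Measurement]\label{ass:meas}\
\begin{enumerate}
\item \textbf{Errors.} Given $(X_i,A_i)$, the errors $U_{i1},U_{i2},\dots$
are independent, with mean zero and variance at most $\sigma^2$, where
$\sigma>0$.
\item \textbf{Margin.} Given $X=x$, the trait has a density
$f(a\mid x)\le\kappa$.
\end{enumerate}
\end{assumption}

The law of the errors is unknown and may depend on the trait. A bias that
depends only on covariates can be absorbed into the definition of $A_i$.

\begin{assumption}[Shape]\label{ass:shape}\
\begin{enumerate}
\item \textbf{Monotone Effects.} For each $x$, $\tau(x,a)$ is nondecreasing
in $a$.
\item \textbf{No Holes.} For each $x$ and all intervals
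$J\subseteq I\subseteq[0,1]$ with $|I|>0$,
\[
\PP(A\in J\mid X=x)\le\lambda\,\frac{|J|}{|I|}\,\PP(A\in I\mid X=x).
\]
\end{enumerate}
\end{assumption}

The first part says that the trait and the treatment are complements. The
second says that, on the range of the cutoffs, no interval has most of its
mass in a very small piece.

\begin{example}
Let $A_i$ be the probability that a randomly chosen peer endorses person $i$,
and let $M_{ij}$ be independent endorsements. Assumption \ref{ass:meas}.1
holds with $\sigma=1/2$. If $f(a\mid x)\in[\kappa/\lambda,\kappa]$ on
$[0,1]$, Assumptions \ref{ass:meas}.2 and \ref{ass:shape}.2 hold as well.
They also hold, with suitable constants, for conditionally normal traits with
bounded means and variances bounded away from zero.
\end{example}

For $\Delta_0\in[0,1]$, let $\mathcal P(\Delta_0)$ contain all $P$ that
satisfy Assumptions \ref{ass:exp}--\ref{ass:shape} and
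$\Delta_P\le\Delta_0$. Throughout, $n\ge v$, $t\ge1$ and
$\Lambda_n=\log(en/v)$. The positive constants $c,C$ depend only on
$(k,\kappa,\lambda,\sigma)$ and may change between lines. In particular they
do not depend on $r$. All lower bounds assume $\kappa\ge1$ and $\lambda\ge4$.

\section{Learning Cutoffs from Costly Measurements}\label{sec:bounds}

\subsection{Performance when Measurement Is Capped}

\begin{theorem}[Regret of capped plans]\label{thm:cap}
Let $t$ be an integer. Under Assumptions \ref{ass:exp} and \ref{ass:meas},
empirical welfare maximization with the mean of $t$ measurements per unit has
regret at most $C(\sqrt{v/n}+1/\sqrt t)$. For $\G=\G_v$, every capped plan,
with any number of waves, satisfies
\[
\sup_{P\in\mathcal P(0)}R(\hat G)\ge
c\Big(\sqrt{\frac vn}+\frac1{\Lambda_n\sqrt t}\Big).
\]
\end{theorem}

The upper bound is that of Opocher (2026, Theorem 3), adapted to this
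setting. The lower bound shows that his trade-off survives monotone effects,
correct specification and exact rollout. The gains below therefore come from
the design.

\subsection{Performance when Measuring in Waves}

For an interval $I$, let $F_I$ be the distribution function of the uniform
law on $I$ (a point mass if $|I|=0$).

\begin{algo}[One wave]\label{alg:wave}
The inputs are a sample size $m\ge v$, an intensity $s\ge1$ and an incumbent
cutoff $g_0$. Set
\[
L=\lfloor\log_4(m/v)\rfloor,\quad \Lambda=L+1,\quad T=s\Lambda^2,\quad
h_l=2^{-l},\quad \eta_q=\frac{h_L^2}{s\,h_q^2}.
\]
A \emph{reading} $\hat A_{il}$ at level $l$ is the median of $34\Lambda+1$
averages, each of $\lceil4\sigma^2/h_l^2\rceil$ new measurements of unit $i$.
\begin{enumerate}
\item \textbf{Measure.} For each unit let $d_i(a)=\min\{1,|a-g_0(X_i)|\}$ and
draw $\xi_i\sim\mathrm{Unif}(0,1)$. Take $\hat A_{i0}$ and set $p_{i0}=1$.
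For $l=1,\dots,L$, set
\[
p_{il}=\min\Big\{p_{i,l-1},\ \frac{Th_l^2}{d_i(\hat A_{i,l-1})+h_{l-1}}\Big\}.
\]
Take $\hat A_{il}$ if $\xi_i\le p_{il}$, and otherwise stop measuring the unit.
\item \textbf{Experiment.} Assign treatment and observe outcomes. For an
interval $I$ and a depth $q\in\{0,\dots,L\}$, define
\[
Z_i(I,q)=\Gamma_i\Big[F_I(\hat A_{i0})+\sum_{l=1}^q
\frac{\one\{\xi_i\le p_{il}\}}{p_{il}}
\big(F_I(\hat A_{il})-F_I(\hat A_{i,l-1})\big)\Big].
\]
\item \textbf{Evaluate.} For $g\in\G$, let $\bar g$ be $g$ rounded up to a
multiple of $h_L$. Let $I_{g,q}(x)$ be the interval between $\bar g(x)$ and
$\bar g(x)+\eta_q(g_0(x)-\bar g(x))$. Set
$\hat W(g,q)=m^{-1}\sum_iZ_i(I_{g,q}(X_i),q)$.
\item \textbf{Update.} Let $(\hat g,\hat q)$ maximize $\hat W(g,q)-C_0h_q$,
where $C_0=C_0(k,\kappa)$ is the constant in \eqref{eq:unif} below. Draw
$u\sim\mathrm{Unif}(0,1)$ and return $\hat g+u\eta_{\hat q}(g_0-\hat g)$.
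\end{enumerate}
\end{algo}

The \emph{wave plan} chains $r$ such waves. Let $t'=t/(C_1\Lambda_n^5)$ for a
large enough $C_1=C_1(\kappa,\sigma)$, and put $s=\max\{1,t'\}$ and
$n'=n\min\{1,t'\}$. Start from any member of $\G$. Wave $j$ has
$m_j=\lfloor2^{j-r-1}n'\rfloor$ units and is skipped if $m_j<v$. Each output
is the next incumbent, and the last incumbent is returned. Define
\[
\Phi_r(n,t,\Delta)=\sqrt{\frac vn}+\Big(\frac v{nt}\Big)^{(1-3^{-r})/2}
+\Big(\frac{\Delta v}{nt}\Big)^{1/3}.
\]

\begin{theorem}[Regret bound for the wave plan]\label{thm:upper}
Under Assumptions \ref{ass:exp} and \ref{ass:meas}, the wave plan is an
$(n,t,r)$-plan with regret at most $C\Phi_1(n,t/\Lambda_n^5,0)$. If
Assumption \ref{ass:shape} also holds, then
\[
R(\hat G)\le C\,\Phi_r\big(n,\ t/\Lambda_n^5,\ \Delta_P\big).
\]
\end{theorem}

The plan uses neither $\lambda$ nor $\Delta_P$, and it keeps the one-wave
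rate if the shape conditions fail. Its output is a weighted average of at
most $r+1$ cutoffs in $\G$, so it belongs to $\G$ when $\G$ is convex.
Appendix \ref{app:proper} gives a plan that stays inside any class $\G$, at
the price of more logarithms and of knowing $\lambda$ and a bound on
$\Delta_P$.

\begin{theorem}[Minimax lower bound for all plans]\label{thm:lower}
For $\G=\G_v$, every $(n,t,r)$-plan satisfies
\[
\sup_{P\in\mathcal P(\Delta_0)}R(\hat G)\ge c\,\Phi_r(n,t,\Delta_0).
\]
This holds with normal errors of known variance, and $\hat G$ may be any rule.
\end{theorem}

The first term of $\Phi_r$ is sampling error. The second is the price of
limited feedback. To obtain it, I let the treatment effect jump at a point
that is refined $r+1$ times. Each refinement is offset by a smaller jump
nearby, so that the effect stays monotone and its integral is unchanged. A
refinement can then be detected only by precise measurement in the right
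place, and that place is learned one wave at a time. The third term is the
price of misspecification, and further waves do not reduce it.

\subsection{Minimax Comparison with Error-Free Data}

\begin{corollary}[The error-free rate]\label{cor:free}
If $P\in\mathcal P(0)$, $t\ge\Lambda_n^5$ and $3^r\ge\Lambda_n$, the wave plan
has regret at most $C\sqrt{v/n}$. Suppose its cutoff is applied at rollout to
a proxy $A+\epsilon$, with $\epsilon$ independent of $A$ given $X$ and
$\E\epsilon^2\le\rho^2$. Then regret relative to the latent oracle is at most
$C\sqrt{v/n}+\kappa\rho$.
\end{corollary}

The rate $\sqrt{v/n}$ is minimax when the trait is observed (Kitagawa and
Tetenov, 2018). The second bound has the form of the guarantee in Opocher
(2026), which uses $\sigma^2/\rho^2$ measurements on each study unit. Here the
average is $\Lambda_n^5$, however small $\rho$ is. If the trait can be
measured after outcomes are known, one experiment is enough, because the
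waves can be run on disjoint subsamples.

\begin{proposition}[Both shape conditions are needed]\label{prop:needed}
Let $\G=\G_v$. Enlarge $\mathcal P(0)$ in either of two ways, keeping
$\Delta_P=0$:
\begin{enumerate}
\item replace Assumption \ref{ass:shape}.1 by single crossing, meaning that
$\tau(x,\cdot)$ is nonpositive below some point and nonnegative above it; or
\item drop Assumption \ref{ass:shape}.2.
\end{enumerate}
Then every $(n,t,r)$-plan has worst-case regret at least $c(v/(nt))^{1/3}$,
whatever $r$ is.
\end{proposition}

\section{Optimal Data Collections}\label{sec:design}

\begin{definition}[Design problem]
A unit costs $c_n$ and a measurement costs $c_t$. Let $B_r(\varepsilon)$ be
the infimum of $n(c_n+c_tt)$ over $n\ge v$ and $t\ge1$ such that some
$(n,t,r)$-plan has regret at most $\varepsilon$ on all of
$\mathcal P(\Delta_0)$.
\end{definition}

\begin{proposition}[Optimal budget]\label{prop:budget}
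Let $\varepsilon\le1/2$, $n^*=v/\varepsilon^2$ and
$t^*=\varepsilon^{-2/(3^r-1)}+\Delta_0/\varepsilon$. Then
\[
c\,n^*(c_n+c_tt^*)\le B_r(\varepsilon)\le
C\,n^*\big(c_n+c_tt^*\log^5(1/\varepsilon)\big).
\]
The upper bound holds for every $\G$, and the lower bound for $\G_v$.
\end{proposition}

Up to these factors, the same plan is optimal at all prices. It enrolls the
sample that would be needed without measurement error and takes $t^*$
measurements per unit on average. Table \ref{tab:rates} shows that one pilot
wave already closes two thirds of the gap between the exponents $1/3$ and
$1/2$. The formula for $t^*$ also gives a reason to prefer a flexible policy
class: a smaller approximation error lowers the measurement needed per unit.

\begin{table}[h]\centering
\caption{Minimax rates on $\mathcal P(0)$, up to logarithmic factors, at
fixed positive prices}
\label{tab:rates}
\begin{tabular}{lcc}\toprule
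Plan & Measurements per unit & Regret with\\
 & for regret of order $\sqrt{v/n}$ & budget $B$\\\midrule
Capped & $n/v$ & $(v/B)^{1/4}$\\
One wave & $(n/v)^{1/2}$ & $(v/B)^{1/3}$\\
Two waves & $(n/v)^{1/8}$ & $(v/B)^{4/9}$\\
Three waves & $(n/v)^{1/26}$ & $(v/B)^{13/27}$\\
$\log\log(n/v)$ waves & $1$ & $(v/B)^{1/2}$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

With monotone effects, a bounded density without holes and a correctly
specified cutoff class, a policymaker hardly has to choose between precision
and sample size. A few waves of unequal measurement learn the rule almost as
cheaply as if the trait were observed. The bounds show how much is lost with
fewer waves or a misspecified class.

These are results about rates. I have not optimized the constants or the
logarithms, addressed computation, or tested the plan on data. The average
number of measurements is small, but a few units are measured about $n/v$
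times. By Theorem \ref{thm:cap}, this cannot be avoided in the worst case.
Whether a bounded average suffices for the rate $\sqrt{v/n}$ is left open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athey, S. and S. Wager (2021). Policy learning with observational data.
\emph{Econometrica} 89, 133--161.

Balcan, M.-F., A. Broder and T. Zhang (2007). Margin based active learning.
\emph{COLT}.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration
Inequalities}. Oxford University Press.

Broadie, M., Y. Du and C. Moallemi (2011). Efficient risk estimation via
nested sequential simulation. \emph{Management Science} 57, 1172--1194.

Cesa-Bianchi, N., S. Shalev-Shwartz and O. Shamir (2010). Online learning of
noisy data with kernels. \emph{COLT}. arXiv:1005.2296.

Giles, M. (2008). Multilevel Monte Carlo path simulation. \emph{Operations
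Research} 56, 607--617.

Giles, M. and A.-L. Haji-Ali (2019). Multilevel nested simulation for
efficient risk estimation. \emph{SIAM/ASA J. Uncertainty Quantification} 7,
497--525.

Giles, M., T. Nagapetyan and K. Ritter (2015). Multilevel Monte Carlo
approximation of distribution functions and densities. \emph{SIAM/ASA J.
Uncertainty Quantification} 3, 267--295.

Hahn, J., K. Hirano and D. Karlan (2011). Adaptive experimental design using
the propensity score. \emph{J. Business and Economic Statistics} 29, 96--108.

Higbee, S. (2026). Experimental design for policy choice. arXiv:2609.10971.

Hussam, R., N. Rigol and B. Roth (2022). Targeting high ability entrepreneurs
using community information. \emph{American Economic Review} 112, 861--898.

Kakade, S. and J. Langford (2002). Approximately optimal approximate
reinforcement learning. \emph{ICML}.

Kasy, M. and A. Sautmann (2021). Adaptive treatment assignment in experiments
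for policy choice. \emph{Econometrica} 89, 113--132.

Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems.
\emph{Canadian J. Mathematics} 12, 363--366.

Kim, S., K. Jang and S.-Y. Yun (2026). Beyond second-order information: Paid
logistic regression with noisy features. arXiv:2610.12919.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare
maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.

Lin, Z. et al.\ (2026). How deep should we retest? A precision phase
transition in learning from repeated feedback. arXiv:2612.27957.

Liu, C. and A. Ghassami (2026). Treatment policy design in the presence of
measurement error. arXiv:2611.28372.

Loustau, S. and C. Marteau (2015). Minimax fast rates for discriminant
analysis with errors in variables. \emph{Bernoulli} 21, 176--208.

Manski, C. (2004). Statistical treatment rules for heterogeneous populations.
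\emph{Econometrica} 72, 1221--1246.

Mbakop, E. and M. Tabord-Meehan (2021). Model selection for treatment choice:
Penalized welfare maximization. \emph{Econometrica} 89, 825--848.

Merlis, N., K. Jang and N. Cesa-Bianchi (2025). Online linear regression with
paid stochastic features. arXiv:2511.08073.

Opocher, G. (2026). Better measurement or larger samples? Data collection for
policy learning with unobserved heterogeneity. arXiv:2604.07181.

Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit
problems. \emph{Annals of Statistics} 44, 660--681.

Ramdas, A., B. P\'oczos, A. Singh and L. Wasserman (2014). An analysis of
active learning with uniform feature noise. \emph{AISTATS}. arXiv:1505.04215.

\emph{Replication Counts for Estimating a Distribution of Means} (2026).
arXiv:2612.50815.

Rhee, C.-H. and P. Glynn (2015). Unbiased estimation with square root
convergence for SDE models. \emph{Operations Research} 63, 1026--1043.
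\par\endgroup

\appendix
\section{Formal Proofs}\label{app:proofs}

I use three standard facts (Boucheron, Lugosi and Massart, 2013; for the
first, see also Kitagawa and Tetenov, 2018).
\begin{itemize}
\item[(F1)] Let $\gamma$ be a function bounded by $\bar\gamma$, and let $S$
range over a class of sets of VC dimension at most $v$. For $m$ i.i.d.\ draws,
the largest absolute deviation of the sample mean of $\gamma\one_S$ from its
expectation has mean $O(\bar\gamma\sqrt{v/m})$ and variance
$O(\bar\gamma^2/m)$, with universal constants.
\item[(F2)] Such a class has at most $(eN/v)^v$ traces on $N\ge v$ points.
\item[(F3)] Take $m$ independent variables bounded in absolute value by $H$,
with average second moment at most $V$. With probability at least
$1-2e^{-y}$, their mean is within $\sqrt{2Vy/m}+2Hy/m$ of its expectation.
\end{itemize}
In Algorithm \ref{alg:wave}, note that $v/m\le h_L^2<4v/m$,
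$\Lambda h_L\le1$ and $\eta_q\le1$.

\subsection{Auxiliary Lemmas}

Let $a^*(x)=\inf\{a:\tau(x,a)\ge0\}\in[-\infty,\infty]$. Let $\ell_x(a)$ be
the integral of $|\tau(x,\cdot)|f(\cdot\mid x)$ between $a^*(x)$ and $a$.
Under Assumption \ref{ass:shape}.1, $\Delta(g)=\E\,\ell_X(g(X))$.

\begin{lemma}[Cost of blurring]\label{lem:blur}
Under Assumption \ref{ass:shape}, for all $a,a',y\in[0,1]$,
\[
\ell_x\big(a+y(a'-a)\big)\le\ell_x(a)+\lambda y\,\ell_x(a').
\]
\end{lemma}

\begin{proof}
Suppress $x$ and let $a_y=a+y(a'-a)$. By reflection, assume $a<a_y\le a'$.
We have $\ell(a_y)-\ell(a)=\int_a^{a_y}\tau f$, which is nonpositive if
$a_y\le a^*$. Otherwise it is at most $\int_z^{a_y}\tau f$, where
$z=\max\{a,a^*\}$, and we may assume $\int_z^{a_y}f>0$. On $(z,a']$ the
function $\tau$ is nonnegative and nondecreasing. Its $f$-weighted average
over $[z,a_y]$ is therefore at most its average over $[z,a']$. Hence
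\[
\int_z^{a_y}\tau f\le\frac{\int_z^{a_y}f}{\int_z^{a'}f}\int_z^{a'}\tau f
\le\lambda\,\frac{a_y-z}{a'-z}\,\ell(a')\le\lambda y\,\ell(a').\qedhere
\]
\end{proof}

For use in Appendix \ref{app:proper}, the next lemma allows $K\ge1$
\emph{centers}. Replace $d_i(a)$ by the distance from $a$ to the nearest
center, truncated at $1$. Algorithm \ref{alg:wave} has the single center
$g_0(X_i)$. Assign disjoint blocks of measurements to the levels in advance,
so that every reading is defined whether or not it is taken. Let $\tilde Z_i$
be $Z_i$ with each $\hat A_{il}$ clipped to $[A_i-h_l,A_i+h_l]$, including
inside the $p_{il}$.

\begin{lemma}[One unit]\label{lem:unit}
Under Assumptions \ref{ass:exp} and \ref{ass:meas}, the following hold given
$X_i$ and fixed centers.
\begin{enumerate}
\item The expected number of measurements is at most $CKT\Lambda^3$.
\item $\E\sup_{I,q}|Z_i(I,q)-\tilde Z_i(I,q)|\le Ch_L^2$.
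\item Let $I$ have length $w$ and distance $z$ from the set of centers, and
let $\chi\ge1$ satisfy $z+w\le\chi w$. Then
$\mathcal E=\tilde Z_i(I,q)-\Gamma_iF_I(A_i)$ satisfies
\[
|\E\mathcal E|\le Ch_q,\qquad
\E\mathcal E^2\le C\Big(h_q+\frac{\Lambda\chi}T\Big),\qquad
|\mathcal E|\le C\Big(1+\frac\chi{Th_q}\Big).
\]
If $q=0$, then $|\mathcal E|\le C$ for every $I$.
\end{enumerate}
The constants depend only on $(\kappa,\sigma)$ in part 1, and only on
$(k,\kappa)$ in parts 2 and 3.
\end{lemma}

\begin{proof}
Drop the index $i$. By Chebyshev's inequality, each average in a level-$l$
reading misses $A$ by more than $h_l$ with probability at most $1/4$. By
Hoeffding's inequality, their median does so with probability at most
$e^{-34\Lambda/8}\le64^{-\Lambda}$.

\emph{Part 1.} If reading $l-1$ does not miss, then
$d(\hat A_{l-1})+h_{l-1}\ge\max\{d(A),h_L\}$. The density bound gives
\[
\E\big[1/\max\{d(A),h_L\}\big]\le1+2K\kappa\big(1+\log(1/h_L)\big).
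\]
A miss adds at most $64^{-\Lambda}/h_L\le1$ to
$\E[1/(d(\hat A_{l-1})+h_{l-1})]$. Thus $\E p_l\le CK\Lambda Th_l^2$ for
$l\ge1$. Level $l$ uses at most $C\Lambda/h_l^2$ measurements, and there are
$\Lambda$ levels.

\emph{Part 2.} We always have $1/p_l\le2\cdot4^l$, so $Z$ and $\tilde Z$ are
bounded by $C4^L$. They coincide unless some reading misses, which has
probability at most $\Lambda64^{-\Lambda}\le16^{-L}$.

\emph{Part 3.} Readings are now clipped. Put
\[
\gamma_l=\frac{h_l}{w+h_l}\one\{\operatorname{dist}(A,I)\le2h_l\},
\qquad\text{so that}\qquad \PP(\gamma_l\ne0)\le4\kappa(w+h_l).
\]
Let $\delta_l=F_I(\hat A_l)-F_I(\hat A_{l-1})$ and
$S_l=\sum_{j=l}^q\delta_j=F_I(\hat A_q)-F_I(\hat A_{l-1})$. For $l\le q$,
both are increments of $F_I$ between points that are at most $3h_l$ apart and
within $2h_l$ of $A$. Since $\min\{1,3h/w\}\le4h/(w+h)$, we get
$|\delta_l|,|S_l|\le4\gamma_l$. In the same way,
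$|F_I(\hat A_q)-F_I(A)|\le4\gamma_q$.

Next, $d(\hat A_{j-1})+h_{j-1}\le d(A)+4h_j$, and $(d(A)+4h)/h^2$ decreases
in $h$. On $\{\gamma_l\neq0\}$ we also have $d(A)\le z+w+2h_l$. On that event,
\begin{equation}\label{eq:weight}
\frac1{p_l}-1\le\frac{d(A)+4h_l}{Th_l^2}\le\frac{6\chi(w+h_l)}{Th_l^2}.
\end{equation}
Write $\mathcal E=\Gamma\,[N+F_I(\hat A_q)-F_I(A)]$, where
$N=\sum_{l=1}^q(\one\{\xi\le p_l\}/p_l-1)\delta_l$. Condition on everything
except $\xi$. The multipliers in $N$ have mean zero. For $l\le l'$ their
covariance is $1/p_l-1$, because $p_{l'}\le p_l$. With $S_{q+1}=0$,
\[
\E_\xi N^2=\sum_{l=1}^q\Big(\frac1{p_l}-1\Big)(S_l^2-S_{l+1}^2)
\le16\sum_{l=1}^q\Big(\frac1{p_l}-1\Big)\gamma_l^2.
\]
By \eqref{eq:weight}, each term of the last sum has expectation at most
$24\kappa\chi/T$. Also $\E\gamma_q^2\le\E\gamma_q\le4\kappa h_q$. This proves
the two moment bounds.

Finally, let $l^*$ be the last level $l\le q$ with $\xi\le p_l$. The bracket
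defining $\tilde Z$ equals
$F_I(\hat A_{l^*})+\sum_{1\le l\le l^*}(1/p_l-1)\delta_l$. By
\eqref{eq:weight}, its absolute value is at most
$1+\sum_{l\le q}24\chi/(Th_l)\le1+48\chi/(Th_q)$. For $q=0$ the sum is empty.
\end{proof}

\begin{lemma}[One wave]\label{lem:wave}
Under Assumptions \ref{ass:exp}--\ref{ass:shape}, the output $g_1$ of
Algorithm \ref{alg:wave} satisfies
\[
\E[W(g^*)-W(g_1)]\le C\Big[\sqrt{\frac vm}
+\Big(\frac{\Delta(g_0)\,v}{ms}\Big)^{1/3}\Big].
\]
Without Assumption \ref{ass:shape}, this holds with $1$ in place of
$\Delta(g_0)$.
\end{lemma}

\begin{proof}
Let $W(g,q)=\int_0^1W(g+u\eta_q(g_0-g))\,du$. I bound
$\hat W(g,q)-W(g,q)$ in four steps.

\emph{Misses.} By Lemma \ref{lem:unit}.2, replacing $Z_i$ by $\tilde Z_i$
changes $\hat W$, uniformly in $(g,q)$, by a variable of mean at most
$Ch_L^2$.

\emph{Measurement error.} Condition on $X_1,\dots,X_m$. The vector
$(\bar g(X_i))_i$ is determined by the values of $\one\{a\ge g(X_i)\}$ at the
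$2^L+1$ grid points $a$. By (F2) there are at most $e^{4v\Lambda}$ such
vectors. Lemma \ref{lem:unit}.3 applies to $I_{g,q}(X_i)$ with
$\chi=1/\eta_q$, so $\chi/T=h_q^2/(\Lambda h_L)^2$. Since
$h_q/(\Lambda h_L^2)\ge1$, the errors $\mathcal E_i$ have mean at most $Ch_q$
in absolute value and satisfy the conditions of (F3) with
\[
V=\frac{Ch_q^2}{\Lambda h_L^2},\qquad H=\frac{Ch_q}{\Lambda h_L^2}.
\]
Take $y=7v\Lambda$, so that $y/m\le7\Lambda h_L^2$. Outside an event of
probability at most $2\Lambda e^{-3v\Lambda}\le h_L$, we have
$|m^{-1}\sum_i\mathcal E_i|\le Ch_q$ for all $(g,q)$.

\emph{Sampling error.} Let $\mathcal S_q$ be the supremum over $g$ of the
absolute deviation of $m^{-1}\sum_i\Gamma_iF_{I_{g,q}(X_i)}(A_i)$ from its
unconditional mean. The function $F_{I_{g,q}(x)}(a)$ is the average over
$u\in(0,1)$ of the rules
\[
\one\Big\{\Big\lfloor\frac{a-u\eta_qg_0(x)}{1-u\eta_q}\Big\rfloor_{h_L}
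\ge g(x)\Big\},
\]
where $\lfloor\cdot\rfloor_{h_L}$ rounds down to a multiple of $h_L$. For
fixed $(u,q)$ these are the rules of $\G$ composed with a fixed map, so their
VC dimension is at most $v$. By (F1) and Jensen's inequality, $\mathcal S_q$
is bounded by a variable $\mathcal S'_q$ with mean at most $Ch_L$ and variance
at most $C/m$. Because $(x-h)_+\le x^2/(4h)$,
\[
\E\max_q(\mathcal S'_q-\E\mathcal S'_q-h_q)_+
\le\sum_{q=0}^L\frac C{mh_q}\le Ch_L.
\]

\emph{Rounding.} Replacing $\bar g$ by $g$ changes welfare by at most
$\kappa h_L$.

Together these steps give a constant $C_0(k,\kappa)$ and a variable
$\Xi\ge0$ with $\E\Xi\le Ch_L$ such that, with probability at least $1-h_L$,
\begin{equation}\label{eq:unif}
|\hat W(g,q)-W(g,q)|\le C_0h_q+\Xi\quad\text{for all }g,q.
\end{equation}
On this event, the choice of $(\hat g,\hat q)$ gives
$W(\hat g,\hat q)\ge W(g^*,q)-2C_0h_q-2\Xi$ for each $q$. Off it, regret is
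at most $1$. By Lemma \ref{lem:blur},
$W(g^*,q)\ge W(g^*)-\lambda\eta_q\Delta(g_0)$. The mean of $W(g_1)$ given the
data is $W(\hat g,\hat q)$. Hence
\[
\E[W(g^*)-W(g_1)]\le C\min_q\Big\{h_q+\frac{\Delta(g_0)h_L^2}{sh_q^2}\Big\}.
\]
Choose $h_q$ within a factor $2$ of
$\max\{h_L,(\Delta(g_0)h_L^2/s)^{1/3}\}\in[h_L,1]$. Without Assumption
\ref{ass:shape}, use $W(g^*,q)\ge W(g^*)-\kappa\eta_q$ in place of Lemma
\ref{lem:blur}.
\end{proof}

The lower bounds use \emph{normal environments}. In these, $X$ is uniform on
$[0,1)$, $A\sim N(1/2,1)$ is independent of $X$, and the errors are
$N(0,\sigma^2)$ and independent of everything else. Further, $Y(0)=0$ and
$Y(1)=\pm1/2$. Within a cell, the effect is a function $\tau(a)$ with
$|\tau|\le1/4$. The density $\varphi$ of $A$ is at most $0.4$. On $[0,1]$ it
exceeds $1/3$ and varies by a factor $e^{1/8}$. So the environment lies in
$\mathcal P(0)$ whenever each cell's effect is nondecreasing and changes sign
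in $[0,1]$. Write $t_i$ for the number of measurements of unit $i$, and set
$c_0=10^{-4}$ and $\sgn(0)=1$.

\begin{lemma}[Surrogate outcomes]\label{lem:sur}
In a normal environment, draw the effect of each cell independently as
$\tau=\tau_{\omega,\zeta}$, where $\zeta$ is a fair sign independent of
$\omega$. Consider a plan with $r$ waves, and suppose the following.
\begin{enumerate}
\item For each $\omega$, on some interval in $[0,1]$ of length $w$, the
functions $\tau_{\omega,+}$ and $\tau_{\omega,-}$ have opposite signs and
absolute values at least $\delta$.
\item There are functions $\tau^{(1)},\dots,\tau^{(r)}$, determined by
$\omega$ and bounded by $1/4$, and numbers $\iota(N)$, such that
\[
\E\Big[\Big(\int(\tau-\tau^{(j)})\pi\Big)^2\,\Big|\,
\tau^{(1)},\dots,\tau^{(j-1)}\Big]\le\iota(N)
\]
for each $j$, each measurement count $N$ that the plan can use, and each
normal density $\pi$ with variance $(1+N/\sigma^2)^{-1}$.
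\item Averaged over the prior, $\E\sum_i\iota(t_i)\le c_0v$.
\end{enumerate}
Then the prior mean of $W(\one\{\tau\ge0\})-W(\hat G)$ is at least
$\delta w/48$.
\end{lemma}

\begin{proof}
We may reveal $Y_i(1)$ for every unit at the end of its wave. For at least
half of the cells, the sum of $\iota(t_i)$ over the cell has mean at most
$2c_0$. Fix such a cell. Modify the plan as follows: just before the outcomes
of a wave are revealed, if the cell's running sum exceeds $16c_0$, stop and
return $G\equiv0$. This happens with probability at most $1/8$. Let $\mathsf P$
be the joint law of the parameters and the history of the modified plan.

Measurement decisions depend only on what has been observed, so the
likelihood of the traits factorizes. Given the parameters and the history
just before the outcomes of wave $j$, the traits in that wave are therefore
independent. Trait $A_i$ has a normal density $\pi_i$ with variance
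$(1+t_i/\sigma^2)^{-1}$ that does not involve the parameters. The outcomes are
then independent, with means $\int\tau\pi_i$. No other step of the history
depends on the parameters.

Define $\mathsf Q$ by changing these means, in the fixed cell and for each
wave $j$, to $\int\tau^{(j)}\pi_i$. Two laws on $\{\pm1/2\}$ with means
$\mu,\mu'\in[-1/4,1/4]$ have Kullback--Leibler divergence at most
$6(\mu-\mu')^2$. Under $\mathsf Q$, the history before the outcomes of wave
$j$ depends on the cell's parameter only through
$\tau^{(1)},\dots,\tau^{(j-1)}$. The chain rule and condition 2 give
\[
\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le6\,\E_{\mathsf Q}\sum\iota(t_i)
\le96c_0,
\]
where the sum runs over the units of the cell whose outcomes are revealed. By
Pinsker's inequality, the total variation distance is less than $1/8$.

Let $\mathcal L=\E[\,|\tau|\,|\hat G-\one\{\tau\ge0\}|\mid X\in\text{cell}]$,
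with the expectation over a new unit. For any fixed rule and $\omega$, the
values of $\mathcal L$ at $\zeta=\pm1$ sum to at least $\delta w/3$. Under
$\mathsf Q$, the sign $\zeta$ is independent of $(\omega,\hat G)$. Thus
$\mathsf Q(\mathcal L\ge\delta w/6)\ge1/2$. For the original plan and the true
law, this probability is at least $1/2-1/8-1/8=1/4$. Losses are nonnegative in
every cell, so averaging over cells proves the claim.
\end{proof}

To check condition 2, I use one inequality. Let $\Psi$ be Lipschitz with
compact support, and let $\theta$ have a density bounded by $\bar f$.
Integration by parts and Young's convolution inequality give
\begin{equation}\label{eq:young}
\E\Big(\int\Psi'(a-\theta)\pi(a)\,da\Big)^2
\le\bar f\,\|\Psi\|_2^2\,\|\pi'\|_1^2
\le\bar f\,\|\Psi\|_2^2\,(1+N/\sigma^2).
\end{equation}

\subsection{Proofs of the Main Results}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cap}}]
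\emph{Upper bound.} By Chebyshev's inequality given $(X,A)$, a cutoff treats
$A$ and the mean of $t$ measurements differently with probability at most
$\kappa\int\min\{1,\sigma^2/(tz^2)\}\,dz=4\kappa\sigma/\sqrt t$. Combine this
with (F1).

\emph{Sampling term.} Take $\tau_\zeta(a)=\delta\sgn(a-1/2-\zeta/4)$ with
$\delta=\sqrt{c_0v/n}$. Lemma \ref{lem:sur} applies with $\tau^{(j)}=0$,
$\iota\equiv\delta^2$ and $w=1/2$. It gives regret at least $c\sqrt{v/n}$ for
every plan, capped or not.

\emph{Measurement term.} This is a moment-matching argument. Let $J$ be the
least odd integer with $n4^{-J}\le c_0v$, so $3\le J\le C\Lambda_n$. Put
$h=(J(1+t/\sigma^2))^{-1/2}$ and $z_l=1/2+h(l-J/2)$. With
$K\sim\mathrm{Bin}(J,1/2)$, define the nondecreasing functions
\[
\tau_\zeta(a)=\tfrac14\,\E[\sgn(a-z_K)\mid(-1)^K=\zeta].
\]
Their difference is
\[
\tau_+(a)-\tau_-(a)=2^{-J}\sum_{l=0}^J(-1)^l\binom Jl\one\{a\ge z_l\},
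\]
which equals $2^{-J}(-1)^l\binom{J-1}l$ on $[z_l,z_{l+1})$. Their sum is zero
on the central gap $[(1-h)/2,(1+h)/2)$, negative to its left and positive to
its right. On the central gap they thus have opposite signs and size at least
$c/\sqrt J$. The positive one is the smaller of the two on the preceding gap,
so it is negative there. Likewise, the negative one is positive on the next
gap. Both therefore change sign in $[0,1]$.

The integral $\int(\tau_+-\tau_-)\pi$ is $2^{-J}$ times a $J$th finite
difference, with step $h$, of the survival function of $\pi$. If $\pi$ is
normal with standard deviation $\varsigma$, Fourier inversion gives
$\sup|\pi^{(J-1)}|\le(\sqrt J/\varsigma)^J$. For $N\le t$ we have
$\varsigma\ge h\sqrt J$, so the integral is at most $2^{-J}$ in absolute
value. Lemma \ref{lem:sur} with $\tau^{(j)}=\tau_+$ and $\iota\equiv4^{-J}$
gives regret at least $ch/\sqrt J\ge c/(\Lambda_n\sqrt t)$. The larger of the
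two lower bounds is at least their average.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
The plan enrolls at most $n'$ units. By Lemma \ref{lem:unit}.1, it takes at
most $Cn's\Lambda_n^5=Cnt'\Lambda_n^5$ measurements in expectation. This is
at most $nt$ when $C_1$ is large.

Put
\[
\alpha=\sqrt{v/n'},\quad b=\frac{\alpha^2}s=\frac v{nt'},\quad
\mu=(\Delta_Pb)^{1/3},\quad\beta_j=b^{(1-3^{-j})/2}.
\]
We may assume $b\le1$, since regret is at most $1$. Note that $\beta_0=1$ and
$\beta_j^3=b\beta_{j-1}$. Let $g_j$ be the incumbent after wave $j$, and let
$e_j=\max\{0,\E[W(g^*)-W(g_j)]\}$. Then
$\E\Delta(g_{j-1})\le\Delta_P+e_{j-1}$. Each wave uses new units, so Lemma
\ref{lem:wave} applies given the past. By Jensen's inequality,
\begin{equation}\label{eq:rec}
e_j\le C\Big[2^{(r-j+1)/2}\alpha
+\big(2^{r-j+1}b\,(\Delta_P+e_{j-1})\big)^{1/3}\Big].
\end{equation}
This also covers a skipped wave, for which $2^{r-j+1}\alpha^2>1$.

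I claim that $e_j\le K2^{r-j}(\alpha+\mu+\beta_j)$ for a constant $K\ge1$.
This holds at $j=0$. Since $b\le\alpha^2$, we have
$(b\alpha)^{1/3}\le\alpha$ and $(b\mu)^{1/3}\le\alpha+\mu$. If the claim
holds at $j-1$, then \eqref{eq:rec} gives
\[
e_j\le C(2+4K^{1/3})\,2^{r-j}(\alpha+\mu+\beta_j).
\]
So it is enough to choose $K\ge C(2+4K^{1/3})$. Finally,
$\alpha=\max\{\sqrt{v/n},\sqrt b\}\le\sqrt{v/n}+\beta_r$, which gives the
bound at $j=r$. Without Assumption \ref{ass:shape}, apply the last statement
of Lemma \ref{lem:wave} to the last wave.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
It suffices to obtain each of the three terms separately. The first was
obtained in the proof of Theorem \ref{thm:cap}. For the others, set
\[
b=\frac{c_0v}{n(1+t/\sigma^2)},\qquad\iota(N)=b(1+N/\sigma^2).
\]
Then $cv/(nt)\le b\le c_0v/n$. Condition 3 of Lemma \ref{lem:sur} holds
whenever the expected number of measurements is at most $nt$.

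\textbf{Step 1: limited feedback.} Let $\beta_l=b^{(1-3^{-l})/2}$. If
$b^{3^{-r}}>1/8$, then $\beta_r\le\sqrt{8b}$ and the first term dominates.
So assume $b^{3^{-r}}\le1/8$, and set $w_l=2^{l-r}\beta_l/4$ for $0\le l\le r$.
Then $w_l/w_{l-1}=2b^{3^{-l}}\le1/4$ and $\sum_lw_l\le1/3$.

Let $\omega_1,\dots,\omega_r$ be independent and uniform on $[-1,1]$, and
write $\omega_{r+1}=\zeta$. I build probability measures
$\nu_0,\dots,\nu_{r+1}$. The measure $\nu_0$ consists of a \emph{main atom} of
mass $\mu_0=1$ at $\theta_0=1/2$. At step $l$, let $\alpha_l=2^{l-r-1}/6$ and
$\mu_l=\mu_{l-1}-\alpha_l$. Split the main atom into a new main atom of mass
$\mu_l$ and a side atom of mass $\alpha_l$, located respectively at
\[
\theta_l=\theta_{l-1}+w_{l-1}\omega_l
\qquad\text{and}\qquad
\theta_{l-1}-\frac{\mu_l}{\alpha_l}w_{l-1}\omega_l.
\]
Earlier side atoms stay where they are. Define
\[
\tau^{(l)}(a)=\frac14\int\sgn(a-z)\,\nu_l(dz),\qquad\tau=\tau^{(r+1)}.
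\]
These functions are nondecreasing and bounded by $1/4$. Since
$\mu_{r+1}>2/3$, the function $\tau$ has the sign of $a-\theta_{r+1}$, and
$|\tau|\ge1/12$. The environment therefore lies in $\mathcal P(0)$. Condition
1 of Lemma \ref{lem:sur} holds on $(\theta_r-w_r,\theta_r+w_r)$ with
$\delta=1/12$.

Each split preserves the mean. Hence $\tau^{(l+1)}-\tau^{(l)}$ is the
derivative of a tent function with height at most $w_l/2$ in absolute value
and base at most $w_l/\alpha_{l+1}$. For $1\le l\le r$, use
$\beta_l^3=b\beta_{l-1}$ to bound the squared $L^2$ norm of this tent by
\[
\frac{w_l^3}{4\alpha_{l+1}}=\frac3{16}\,2^{l-r}\,b\,w_{l-1}
\le\frac3{16}\,b\,w_{l-1}.
\]
Summing over $l=j,\dots,r$ gives $\tau(a)-\tau^{(j)}(a)=\Psi_j'(a-\theta_j)$.
Here $\Psi_j$ depends only on $\omega_{j+1},\dots,\omega_{r+1}$, and
$\|\Psi_j\|_2^2\le\frac34bw_{j-1}$ because $w_l\le w_{l-1}/4$. Given all the
$\omega_l$ with $l\ne j$, the density of $\theta_j$ is at most
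$1/(2w_{j-1})$. So \eqref{eq:young} gives condition 2. Lemma \ref{lem:sur}
yields regret at least $cw_r=c\beta_r/4\ge c(v/(nt))^{(1-3^{-r})/2}$.

\textbf{Step 2: a hidden bump.} Let $\sqrt b\le\delta\le1/4$ and
$w=(b/\delta^2)^{1/3}/8\le1/8$. Let $\omega$ be uniform on $[1/4,3/4]$, put
$\theta=\omega+\zeta w/2$, and define
\[
\psi_\theta(a)=\one\{\theta\le a<\theta+w\}-\one\{\theta-w\le a<\theta\},
\qquad\tau=\delta\psi_\theta.
\]
The cutoff $\theta$ attains first-best welfare. Condition 1 holds on
$(\omega-w/2,\omega+w/2)$. The function $\tau$ is the derivative of a tent
with squared norm $2\delta^2w^3/3$, and $\theta$ has density at most $2$. By
\eqref{eq:young}, condition 2 holds with $\tau^{(j)}=0$, for any number of
waves. Every plan that respects the budget on average over these environments
thus has average regret at least
\begin{equation}\label{eq:bump}
c\,\delta w\ge c(\delta b)^{1/3}.
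\end{equation}

\textbf{Step 3: misspecification.} The bump is not monotone, but it is a
mixture of monotone types. Take $\delta=\Delta_0/4$. If $\delta<\sqrt b$, the
first term dominates the third, so assume $\delta\ge\sqrt b$. Type $\pm$ has
the constant effect $\pm2\delta$ and the sub-density
$\varphi\,(1\pm\psi_\theta/2)/2$. The mixture has density $\varphi$ and mean
effect $\delta\psi_\theta$. After normalization, each type's density is at
most $1$ and varies on $[0,1]$ by a factor at most $3e^{1/8}<4$.

Split each cell into $2^p$ equal pieces. Given the $\theta$'s, assign each
piece an independent type, with probability equal to the mass of that type's
sub-density. In that piece, use the type's normalized density and its effect.
Every realization satisfies Assumptions \ref{ass:exp}--\ref{ass:shape}, and
$\Delta_P\le2\delta\le\Delta_0$.

Draw the $n$ potential study units in advance, together with one more unit on
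which welfare is evaluated. On the event that their covariates fall in
distinct pieces, their joint law, averaged over types, is the same as in Step
2. As $p\to\infty$, these events increase to an event of probability one. By
monotone convergence, the plan respects the budget in the environments of Step
2. By bounded convergence, its average welfare loss relative to the rule that
uses cutoff $\theta$ in each cell converges to its average regret there. That
rule belongs to $\G_v$, so \eqref{eq:bump} gives the third term.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:free}}]
If $3^r\ge\Lambda_n$, then $(v/n)^{(1-3^{-r})/2}\le\sqrt{ev/n}$, so Theorem
\ref{thm:upper} gives the first claim. Given $(X,\epsilon)$, the proxy changes
the assignment only if $A$ lies in an interval of length $|\epsilon|$. This
has probability at most $\kappa\,\E|\epsilon|\le\kappa\rho$, and individual
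effects are bounded by $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:needed}}]
Use Step 2 of the proof of Theorem \ref{thm:lower} with $\delta=1/6$. The bump
is single crossing and has $\Delta_P=0$, so \eqref{eq:bump} proves case 1.

For case 2, repeat Step 3 with three types. The first has sub-density
$\frac13\varphi\one\{a<\theta+w\}$ and effect $\frac12\one\{a\ge\theta\}$. The
second has sub-density $\frac13\varphi\one\{a\ge\theta-w\}$ and effect
$-\frac12\one\{a<\theta\}$. The third has the rest of $\varphi$ and effect
zero. The mixture is again the bump. All three effects are nondecreasing, and
the cutoff $\theta$ is first best for each, so $\Delta_P=0$. The normalized
densities are at most $1$, because $\varphi\le0.4<\PP(A<1/4)=\PP(A>3/4)$ and
the third sub-density lies between $\varphi/3$ and $2\varphi/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:budget}}]
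Note that $2/(1-3^{-r})=2+2/(3^r-1)\in[2,3]$. By Theorem \ref{thm:lower},
regret at most $\varepsilon$ forces each term of $\Phi_r$ to be at most
$C\varepsilon$. Hence $n\ge cn^*$ and $nt\ge cn^*t^*$. Conversely, take
$n=\lceil Cn^*\rceil$ with $C$ large, and $t=t^*\Lambda_n^5$. Theorem
\ref{thm:upper} gives regret at most $\varepsilon$, and
$\Lambda_n\le C\log(1/\varepsilon)$.
\end{proof}

\section{Additional Results: Staying Inside the Class}\label{app:proper}

A policy class often encodes legal or administrative constraints, and an
average of admissible cutoffs need not be admissible. The exponents do not
change if the output must belong to $\G$.

\begin{theorem}[In-class rules]\label{thm:proper}
For every class $\G$ and every $\Delta_0\in[0,1]$, there is an $(n,t,r)$-plan,
depending on $\lambda$ and $\Delta_0$, that returns a member $\hat g$ of $\G$
and satisfies
\[
\sup_{P\in\mathcal P(\Delta_0)}R(\hat g)\le
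C\Lambda_n^5\,\Phi_r(n,t,\Delta_0).
\]
\end{theorem}

\begin{proof}
The plan keeps a set $\mathcal V\subseteq\G$ of candidates, starting from
$\G$. Consider a wave with $m\ge v$ units and intensity $s$, in the notation
of Algorithm \ref{alg:wave}. Suppose that $g^*\in\mathcal V$ and that
$\Delta(g)\le D\le1$ on $\mathcal V$, with $D$ known. Choose $q$ with $h_q$
within a factor $2$ of $\max\{h_L,(Dh_L^2/s)^{1/3}\}$. Then
$\eta_qD\le Ch_q$.

\textbf{Step 1: centers.} Observe $X_1,\dots,X_m$. Let
$\bar{\mathcal V}\subseteq\mathcal V$ contain one representative of each
vector $(\bar g(X_i))_i$. As before, $|\bar{\mathcal V}|\le e^{4v\Lambda}$.
For a probability $Q$ on $\bar{\mathcal V}$, define
\[
\varrho_i(a)=\min\{Q(g':g'(X_i)\le a),\ Q(g':g'(X_i)\ge a)\},\qquad
H_g(Q)=\frac1m\sum_i\frac1{\varrho_i(g(X_i))+h_L}.
\]
When $g\sim Q$, each of the two tail probabilities at $g(X_i)$ stochastically
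dominates a uniform variable. Hence
$\sum_gQ(g)H_g(Q)\le2\log(1+1/h_L)\le2\Lambda$. Each $H_g$ is continuous in
$Q$. By Kakutani's fixed point theorem, some $Q$ is supported on the
maximizers of $g\mapsto H_g(Q)$. For this $Q$,
\begin{equation}\label{eq:kw}
H_g(Q)\le2\Lambda\quad\text{for every }g\in\bar{\mathcal V}.
\end{equation}
This equalization is in the spirit of Kiefer and Wolfowitz (1960). For
$j=1,\dots,\Lambda$, the set $\{a:\varrho_i(a)\ge2^{-j}\}$ is a nonempty
interval $[a_{ij}^-,a_{ij}^+]\subseteq[0,1]$. Measure unit $i$ using these
$2\Lambda$ endpoints as centers. By Lemma \ref{lem:unit}.1, this takes at most
$Cs\Lambda^6$ measurements per unit in expectation.

\textbf{Step 2: estimates.} Fix $g\in\bar{\mathcal V}$ and write
$a_i=g(X_i)$. Suppose there is $j\in\{1,\dots,q\}$ with
$\varrho_i(a_i)\ge2^{-j}$. Let $j_i$ be the least such $j$, and set
\[
z_i=\min\{a_i-a_{ij_i}^-,\ a_{ij_i}^+-a_i\},\qquad
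I_i=[a_i,\ a_i+\eta_q2^{-j_i}z_i].
\]
If there is no such $j$, set $j_i=q$ and $I_i=\{a_i\}$. Define
$\hat W(g)=m^{-1}\sum_iZ_i(I_i,q-j_i)$. Every other member of $\mathcal V$
receives the estimate of its representative.

We have $2^{j_i}\le\min\{2/\varrho_i(a_i),1/h_L\}\le3/(\varrho_i(a_i)+h_L)$.
By \eqref{eq:kw}, the average of $2^{j_i}$ is at most $6\Lambda$. Apply Lemma
\ref{lem:unit}.3 at depth $q-j_i$, with $\chi=2^{j_i+1}/\eta_q$ when the depth
is positive. Given the covariates, the variables $\tilde Z_i$ are independent
and have
\begin{itemize}
\item average bias at most $C\Lambda h_q$ relative to $\Gamma_iF_{I_i}(A_i)$;
\item average second moment at most
$C(1+\Lambda^2/(\eta_qT))\le Ch_q^2/h_L^2$;
\item absolute value at most $C(1+1/(\eta_qTh_q))\le Ch_q/(\Lambda h_L^2)$.
\end{itemize}
Use (F3) with $y=7v\Lambda$, and apply Markov's inequality to Lemma
\ref{lem:unit}.2. With probability at least $1-Ch_L$, for all
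$g\in\bar{\mathcal V}$, the estimate $\hat W(g)$ is within $C\Lambda h_q$ of
$m^{-1}\sum_i\E[\Gamma_iF_{I_i}(A_i)\mid X_1,\dots,X_m]$.

\textbf{Step 3: removing the blur.} Let
$\bar\ell_i=\sum_{g'}Q(g')\ell_{X_i}(g'(X_i))$. The function $\ell_{X_i}$ is
nonincreasing and then nondecreasing, so
$\varrho_i(a)\ell_{X_i}(a)\le\bar\ell_i$ for all $a$. In particular,
$\ell_{X_i}(a_{ij}^\pm)\le2^j\bar\ell_i$. Let $a\in I_i$ with $a\neq a_i$.
Apply Lemma \ref{lem:blur} once from $a_i$ toward $a_{ij_i}^+$, and once from
$a$ toward $a_{ij_i}^-$. In both cases the fraction traveled is at most
$\eta_q2^{-j_i}$, so
\[
|\ell_{X_i}(a)-\ell_{X_i}(a_i)|\le\lambda\eta_q\bar\ell_i.
\]
Now $\ell_X(g(X))$ is the conditional mean given $X$ of
$\tau\cdot(\one\{\tau\ge0\}-\one\{A\ge g(X)\})$. By (F1), Jensen's inequality
and McDiarmid's inequality, with probability at least $1-h_L$,
\[
\sup_{g\in\G}\Big|\frac1m\sum_i\ell_{X_i}(g(X_i))-\Delta(g)\Big|
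\le C\Lambda h_L.
\]
On this event the average of $\bar\ell_i$ is at most $D+C\Lambda h_L$.
Passing to a representative changes each $\ell_{X_i}$ by at most
$\kappa h_L$. Let $\bar W=m^{-1}\sum_i\E[\max\{\tau,0\}\mid X_i]$, which does
not depend on $g$. With probability at least $1-Ch_L$, we conclude that
\[
\sup_{g\in\mathcal V}|\hat W(g)-\bar W+\Delta(g)|\le C_2\Lambda h_q
\]
for a constant $C_2$. Keep the candidates whose estimate is within
$2C_2\Lambda h_q$ of the largest. On this event $g^*$ is kept, and every
survivor has regret at most $4C_2\Lambda h_q$.

\textbf{Step 4: iteration.} Let $t'=t/(C\Lambda_n^6)$ with $C$ large, and put
$s=\max\{1,t'\}$. Run $r'=\min\{r,\lceil\Lambda_n\rceil\}$ waves of size
$m=\lfloor n\min\{1,t'\}/r'\rfloor$, and return any survivor. The budget is
respected. If $m<v$, then $v/n\ge c\Lambda_n^{-7}$ and any member of $\G$
satisfies the claim. Otherwise put $\alpha=\sqrt{v/m}$, $b=\alpha^2/s$ and
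$\beta_j=b^{(1-3^{-j})/2}$. Define $e_0=1$ and
\[
e_j=C\Lambda_n\big[\alpha+\big(b(\Delta_0+e_{j-1})\big)^{1/3}\big],
\]
and use $D=\min\{1,\Delta_0+e_{j-1}\}$ in wave $j$. Outside an event of
probability at most $Cr'\alpha$, all survivors of wave $j$ have regret at most
$e_j$, for every $j$. The induction in the proof of Theorem \ref{thm:upper},
without the powers of $2$ and with $K=C\Lambda_n^{3/2}$, gives
\[
R(\hat g)\le C\Lambda_n^{3/2}\big(\alpha+(\Delta_0b)^{1/3}+\beta_{r'}\big).
\]
If $r'<r$, then $\beta_{r'}\le\alpha^{1-3^{-r'}}\le C\alpha$. Finally,
$\alpha^2\le C\Lambda_n^7v/n$ and $b\le C\Lambda_n^7v/(nt)$, which proves the
bound.
\end{proof}

\end{document}
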